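# Revisiting Universal Portfolios: Logarithmic Regret from Two Evaluations, without Gradient Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Cover's universal portfolio has logarithmic regret in every market, although its losses have unbounded gradients. However, it reads the whole vector of price relatives in each round, while the known logarithmic guarantees for two-point feedback require a gradient bound. We show that two function values per round are enough. For arbitrary $\alpha$-exp-concave losses on a $d$-dimensional convex body, with no Lipschitz, smoothness or boundedness assumption, our algorithm ZoUP has expected regret $O(d^3\log(dT)/(\alpha m))$ from $m+1$ values per round, $1\le m\le d$. It rests on two techniques: *(1)* the zeroth-order Hessian estimator of single-step policy optimization, applied to the squared advantage, and *(2)* simulated rounds that make every possible gradient small in the estimated metric. We also prove a high-probability bound against adaptive adversaries, an $O(d^3\log^2(dT)/\alpha)$ bound from one bit per round, and an $\Omega((d^2/m)\log(1+T/d^5))$ lower bound for portfolios. The minimax expected regret of two-point portfolio selection is therefore $\Theta(\log T)$, with the dependence on dimension determined up to a factor $d$.

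## 1 Introduction

In online portfolio selection, a learner repeatedly divides its wealth among $d+1$ assets and competes with the best constant rebalanced portfolio. Cover (1991) obtained regret $O(d\log T)$ with no assumption on the market, and Hazan et al. (2007) extended this to all exp-concave losses. The absence of a gradient bound is the main difficulty. It invalidates the usual analysis of the online Newton step and has driven a long line of work even under full information (van Erven et al., 2020). Appx. A reviews the literature.

Much less is known when the learner sees only function values. With $d+1$ values per round it can reconstruct the gradient (Agarwal et al., 2010). With one value, the regret is $\Omega(\sqrt T)$ even for smooth strongly convex losses (Shamir, 2013). With two values, logarithmic regret is known for Lipschitz strongly convex losses (Agarwal et al., 2010; Yu et al., 2026; Ye, 2026), but portfolio losses have neither property. We ask whether a portfolio can be universal, with logarithmic regret, when it observes only two returns per round. We know of no earlier bound below $\sqrt T$ for this problem.

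The **first** contribution is a way to measure the curvature that such a bound needs. Qiu et al. (2026) view zeroth-order (ZO) Hessian estimators as Hessians of a single-step policy objective, and reuse the same queries for the gradient, the Hessian and later iterations. We apply this view to a different reward, the square of the baseline-corrected loss. Its policy Hessian is the outer product of the gradient, which is the curvature that exp-concavity supplies (Sec. 3).

The **second** contribution is ZoUP, a *Zeroth-Order Universal Portfolio* that answers the question affirmatively (Sec. 4). A noisy Hessian estimate built from an unbounded gradient can destroy the metric it updates. ZoUP prevents this by first simulating any market that would be too large in its current metric. Its regret is essentially the number of simulated rounds, and that number is logarithmic, both in expectation (Thm. 4.3) and, up to a $\log\log T$ factor, with high probability (Thm. 4.4).

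The **third** contribution concerns how little feedback is needed and what it costs (Sec. 5). A single threshold comparison per round still gives polylogarithmic regret (Thm. 5.1). On the other hand, two-point feedback costs at least a factor $d$ relative to Cover's bound (Thm. 5.2). A factor $d$ remains between our upper and lower bounds.

## 2 Preliminaries

**Problem Setup.** Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior. A loss $f:\mathcal X\to\mathbb R\cup\{+\infty\}$ is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave and $f$ is finite on the interior. Fix $T\ge3$ and $1\le m\le d$.

In round $t$, an adversary chooses such a loss $f_t$. It knows the past but not the learner's fresh randomness. The learner simultaneously chooses $x_{t,0},\dots,x_{t,m}\in\mathcal X$ and observes their exact losses. Its regret against $y\in\mathcal X$ is
$$\mathrm{Reg}_T(y)=\sum_{t=1}^T\Big(\frac1{m+1}\sum_{j=0}^m f_t(x_{t,j})-f_t(y)\Big).$$
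The learner knows $\alpha$, so we rescale to $\alpha=1$ outside the main theorem statements. By John's theorem, we may choose affine coordinates with $\mathbb B\subseteq\mathcal X\subseteq d\,\mathbb B$, where $\mathbb B$ is the unit ball.

**Portfolio Selection.** Here $\mathcal X$ is the simplex on $d+1$ assets and $f_t(x)=-\log\langle p_t,x\rangle$, for an arbitrary nonzero vector $p_t\ge0$ of price relatives. These losses are $1$-exp-concave.

**ZO Hessian Estimator.** For a reward $R$ and a Gaussian policy, the single-step objective $J(v)=\mathbb E_{u\sim\mathcal N(0,I)}R(v+u)$ satisfies
$$\nabla^2J(0)=\mathbb E\big[(R(u)-b)(uu^\top-I)\big]\tag{1}$$
for every constant baseline $b$ (Balasubramanian & Ghadimi, 2022; Qiu et al., 2026).

**Notations.** Put $n=d+1$, $\bar y=(y,1)\in\mathbb R^n$ and $\mathbf e=(0,\dots,0,1)$. The cone over $\mathcal X$ and its dual are
$$\mathcal C=\{a\bar y:a\ge0,\ y\in\mathcal X\},\qquad \mathcal C^*=\{r:\langle r,\bar y\rangle\ge0\ \text{ for all }y\in\mathcal X\}.$$
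A *market vector at $x$* is an $r\in\mathcal C^*$ with $\langle r,\bar x\rangle=1$. For portfolios, $\langle r,\bar y\rangle$ is the return of $y$ divided by that of $x$. We write $\|v\|_A^2=v^\top Av$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm.

## 3 Rethinking Curvature under Two-Point Feedback

This section derives the curvature estimator (Sec. 3.1), identifies the condition that replaces a gradient bound (Sec. 3.2), and obtains the required measurements from function values (Sec. 3.3).

### 3.1 The Policy Hessian of the Squared Advantage

After a baseline is subtracted, a small perturbation in direction $u$ reveals the advantage $\langle g,u\rangle$ of a gradient $g$. Take $R(u)=\frac12\langle g,u\rangle^2$ in (1). Then $\nabla^2J=gg^\top$, so one advantage gives unbiased estimates of both $g$ and $gg^\top$. We use a spherical policy so that the estimates are bounded.

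Let $\mathcal E\subset\mathbb R^n$ be a $d$-dimensional subspace with orthogonal projector $P$. Let $u_1,\dots,u_m$ be independent and uniform on its unit sphere. Given scalars $p_j,q_j$, define
$$\hat g=\frac dm\sum_{j=1}^mp_ju_j,\qquad \hat H=\frac d{2m}\sum_{j=1}^mq_j\big((d+2)u_ju_j^\top-P\big).\tag{2}$$

**Proposition 3.1 (Squared-Advantage Hessian Estimator).** Let $g\in\mathcal E$, $s=\|g\|$ and $Z_j=\langle g,u_j\rangle$. With $(p_j,q_j)=(Z_j,Z_j^2)$,
$$\mathbb E\hat g=g,\qquad \mathbb E\hat H=gg^\top,\qquad \mathbb E\|\hat g\|^2\le\frac{2d}ms^2,\qquad \mathbb E\|\hat H\|_F^2\le\frac{2d^2}ms^4 .$$
For $m=1$ we also have $\mathbb E\|\hat g\|^2=ds^2$, $\mathbb E\|\hat H\|_F^2\le d^2s^4$ and $\|\mathbb E\hat H^2\|\le5ds^4$.

**Remark.** Appx. B.2 proves the results of this section. The signal $\operatorname{tr}\mathbb E\hat H$ is quadratic in $s$ and the variance is quartic. The estimate is therefore useful when $s^2\lesssim m/d^2$, which is what we must arrange without a gradient bound.

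### 3.2 Covered Points

**Definition 3.2 (Covered Point).** Given $A\succ0$ and $\lambda\ge1024$, a point $x\in\mathcal X$ is *covered* if
$$\sqrt\lambda\,\|r\|_{A^{-1}}\le\langle r,\bar x\rangle\quad\text{for every }r\in\mathcal C^*.$$
By duality, this says that $\bar x+A^{-1/2}v\in\mathcal C$ whenever $\|v\|\le\sqrt\lambda$. At a covered point we set $\mathcal E=(A^{1/2}\bar x)^\perp$.

**Lemma 3.3 (Curvature at a Covered Point).** Let $r$ be a market vector at a covered point $x$. Then $g=A^{-1/2}(r-\mathbf e)$ lies in $\mathcal E$ and $\|g\|^2\le4/\lambda$. For every $y\in\mathcal X$, with $z=\langle r-\mathbf e,\bar y\rangle$,
$$\log\langle r,\bar y\rangle\le z-\sqrt\lambda\,\frac{z^2}{2\|\bar y\|_A}.\tag{3}$$

**Remark.** The last term bounds the growth of $\sqrt\lambda\|\bar y\|_A$ when $(r-\mathbf e)(r-\mathbf e)^\top$ is added to $A$. The usual Newton analysis pays for the growth of the *squared* norm, which requires $z$ to be bounded. Paying for the norm itself is possible for every comparator. The norm is also concave in $A$, so unbiased noise in $A$ cannot increase its expectation.

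### 3.3 Measurements from Function Values

**Definition 3.4 (Probe).** At a covered point $x$, fix $\tau\in(0,\frac12]$. Draw $\zeta$ uniformly from the unit ball of $\mathbb R^n$, and independently draw $u_1,\dots,u_m$ as in (2). Put
$$w_0=\bar x+\tau A^{-1/2}\zeta,\qquad w_j=w_0+\tau^2A^{-1/2}u_j .$$
Write $w_j=a_j\bar x_j$ and query $x_0,\dots,x_m$. Let $\tilde Z_j$ be the number
$$\tau^{-2}\Big(\frac{a_j}{a_0}e^{f(x_0)-f(x_j)}-1\Big)-\langle\mathbf e,A^{-1/2}u_j\rangle$$
clipped to $[-2/\sqrt\lambda,\,2/\sqrt\lambda]$.

**Lemma 3.5 (Reduction to a Market).** For every $1$-exp-concave $f$, there is a market vector $r$ at $x$, depending on $\zeta$ but not on the $u_j$, such that almost surely
$$f(x_j)-f(y)\le\log\langle r,\bar y\rangle+3\tau\quad\text{for all } y\in\mathcal X,\ 0\le j\le m.$$
With $g=A^{-1/2}(r-\mathbf e)$ and $Z_j=\langle g,u_j\rangle$, we have $\mathbb E|\tilde Z_j-Z_j|\le7d\tau$.

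**Remark.** The value $f(x_0)$ serves as the baseline. Perturbing at two scales, as in Duchi et al. (2015), removes the need for smoothness.

## 4 Zeroth-Order Universal Portfolios

We describe ZoUP in Sec. 4.1 and state its guarantees in Sec. 4.2.

### 4.1 The Algorithm

The algorithm has a variance parameter $\nu\ge2$ and uses
$$B=64\nu n,\qquad \lambda\ge8B,\qquad \omega=1-\frac1{2T}.$$
Its state consists of a vector $\theta$ that accumulates gradients, a matrix $A$ that accumulates curvature, and a counter $W$.

> **Algorithm 1: ZoUP**
>
> Initialize $\theta=0$, $A=A_0=I/n^2$ and $W=0$. Repeat until $T$ real rounds have been played.
>
> Compute $w=\arg\max_{v\in\mathcal C}\{2\langle\theta,v\rangle-\|v\|_A^2\}$. Write $w=a\bar x$, taking $x=0$ if $w=0$. Then take the first step that applies.
>
> 1. **Restart.** If $W>B$, set $\theta\leftarrow0$, $A\leftarrow A/4$ and $W\leftarrow0$.
> 2. **Simulated round.** If $x$ is not covered, choose $r\in\mathcal C^*$ with $\|r\|_{A^{-1}}^2=1/\lambda$ and $\langle r,\bar x\rangle<1$. Use a fixed measurable rule that takes a multiple of $\mathbf e$ whenever possible. Set
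> $$\theta\leftarrow\theta+r-\langle r,\bar x\rangle\mathbf e,\qquad A\leftarrow A+rr^\top,\qquad W\leftarrow W+4/\lambda.$$
> 3. **Real round.** Otherwise, probe the next loss at $x$ and form $(\hat g,\hat H)$. Set simultaneously
> $$\theta\leftarrow\omega(\theta+A^{1/2}\hat g),\qquad A\leftarrow\omega^2A^{1/2}(I+\hat H)A^{1/2},\qquad W\leftarrow W+2\|\hat g\|^2 .$$

Simulated rounds and restarts make no queries. The damping factor $\omega$ absorbs finite-difference errors.

In a real round, the market vector $r$ is determined before the directions are drawn. Let $\mathbb E'$ condition on everything up to that moment, and put $g=A^{-1/2}(r-\mathbf e)$ and $s=\|g\|$.

**Definition 4.1 (Admissible Feedback).** The feedback is *$\nu$-admissible* if every real round satisfies the following conditions.

- **(E1)** Surely $\hat g\in\mathcal E$, $\hat H=P\hat HP$ is symmetric, $\|\hat g\|^2\le B/2$ and $-\frac12I\preceq\hat H\preceq BI$.
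- **(E2)** $\|\mathbb E'\hat g-g\|\le\Delta$ and $\|\mathbb E'\hat H-gg^\top\|\le\Delta$.
- **(E3)** $\mathbb E'\|\hat g\|^2\le\nu s^2+\Delta$ and $\mathbb E'\|\hat H\|_F^2\le d\nu s^4+\Delta$.

Here $\Delta\ge0$ is a random error whose expectation, given the history before the round, is at most $1/(6T)$.

### 4.2 Theoretical Analysis

**Theorem 4.2 (Regret under Admissible Feedback).** With $\nu$-admissible feedback, Alg. 1 completes its $T$ real rounds almost surely. Let $r_t$ be their market vectors and $M$ the number of simulated rounds. For every fixed $y\in\mathcal X$,
$$\mathbb E\sum_{t=1}^T\log\langle r_t,\bar y\rangle\le\sqrt\lambda+\mathbb EM\le9\lambda n\log(48\lambda n^2T).$$

**Remark.** The argument, in Appx. B.3, uses two potentials. The first shows that only simulated rounds cost regret. The second shows that they increase $\log\det A$, and that real rounds pay for the volume lost in restarts.

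**Theorem 4.3 (Logarithmic Regret without Gradient Bounds).** Run Alg. 1 with $\nu=2d/m$, $\lambda=8B$, $\tau=1/(200d^5T)$ and $(p_j,q_j)=(\tilde Z_j,\tilde Z_j^2)$ in (2). For all $\alpha$-exp-concave losses and every fixed $y\in\mathcal X$,
$$\mathbb E\,\mathrm{Reg}_T(y)\le\frac{Cd^3}{\alpha m}\log(dT),$$
where $C$ is an absolute constant.

**Remark.** See Appx. B.4. For $m=1$ this gives a universal portfolio that observes two returns per round. The dependence on $T$ is optimal even under full information (Ordentlich & Cover, 1998).

An expected bound allows large fluctuations in realized wealth. It also does not cover a comparator chosen in hindsight against an adaptive adversary. A larger $\lambda$ handles both issues.

**Theorem 4.4 (High-Probability Regret).** Let $m=1$, $\delta\in(0,1)$ and $\ell_0=\log(3d\log(T)/\delta)$. Run Alg. 1 with $\nu=2d$ and the values of $\lambda=O(d^2\ell_0)$ and $\tau$ given in Appx. B.5. With probability at least $1-\delta$,
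$$\sup_{y\in\mathcal X}\mathrm{Reg}_T(y)\le\frac{Cd^3}{\alpha}\,\ell_0\log(dT\ell_0).$$

**Remark.** Appx. B.5 shows that, between restarts, $A$ stays spectrally close to its noiseless counterpart. This controls all comparators at once without a covering argument.

**Implementation.** For portfolios, $\mathcal C$ is an orthant in asset coordinates. Computing $w$ is then a nonnegative least-squares problem, and Def. 3.2 needs checking only at the $n$ generators of $\mathcal C^*$. The state consists of $O(d^2)$ real numbers, and there are at most $2(T+M)$ steps.

## 5 The Price of Limited Feedback

We now weaken the feedback to one bit (Sec. 5.1) and give a lower bound (Sec. 5.2).

### 5.1 One Bit per Round

Suppose the learner chooses two points and a threshold $c_t$, and learns only whether $f_t(x_{t,0})-f_t(x_{t,1})>c_t$. For portfolios, it learns whether one portfolio beat the other by a chosen factor.

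**Theorem 5.1 (Regret from One Bit).** In this model, Alg. 1 with the estimates of Appx. B.6 satisfies
$$\mathbb E\,\mathrm{Reg}_T(y)\le\frac{Cd^3}{\alpha}\log^2(dT)$$
for all $\alpha$-exp-concave losses and every fixed $y\in\mathcal X$.

**Remark.** The threshold is drawn on a logarithmic scale, so that one bit estimates both the advantage and its square with logarithmic relative variance.

### 5.2 Lower Bound for Portfolios

**Theorem 5.2 (Lower Bound).** For every learner that observes $m+1$ returns per round, there are price relatives $p_1,\dots,p_T\in[\frac34,\frac54]^{d+1}$ and a portfolio $y$ such that
$$\mathbb E\,\mathrm{Reg}_T(y)\ge\frac{cd^2}{m}\log\Big(1+\frac T{d^5}\Big),$$
where $c>0$ is an absolute constant.

**Remark.** See Appx. B.7. For $T\ge d^6$, Thm. 4.3 is thus optimal up to a factor $O(d)$, for every $m\le d$.

## 6 Conclusion

The policy Hessian of the squared advantage recovers the curvature of exp-concave losses from two evaluations, and simulated rounds make it usable when gradients are unbounded. This gives logarithmic regret for Cover's problem from two returns per round, and polylogarithmic regret from one bit. We have not determined whether the optimal dimension factor is $d^2$, $d^3$ or between them. We also do not know whether one-bit feedback requires the second logarithm. All results assume noiseless feedback.

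## A Related Works

**Portfolio Selection without Gradient Bounds.** Luo et al. (2018), Mhammedi & Rakhlin (2022) and Zimmert et al. (2022) obtained polylogarithmic regret with Newton-type methods. Jézéquel et al. (2022) reached the optimal rate with a volumetric barrier, and arXiv:2612.38058 reaches it with per-round cost independent of $T$. All of them observe the full market vector. The idea of combining restarts with linear bonuses that create negative regret is from Zimmert et al. (2022). Our choice of simulated vectors resembles greedy D-optimal design (Wynn, 1970).

**Bandit and Two-Point Feedback.** For Lipschitz convex losses, two values give regret of order $\sqrt{dT}$ (Shamir, 2017). For bounded convex losses, one value gives $\tilde O(d^{3/2}\sqrt T)$ (Bakhtiari et al., 2026). Sampling in the metric of accumulated Hessian estimates is an idea from bandit Newton methods (Lattimore & György, 2023; Fokkema et al., 2024; Suggala et al., 2024), whose regret is of order $\sqrt T$. In a fixed metric, debiased squared projections like (2) were used for covariance estimation by Azizyan et al. (2015).

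**Conic Leaders.** Lifting to a cone is standard in approachability (Abernethy et al., 2011; Grand-Clément et al., 2026). The potential in Lem. B.1 is a conic form of the second-order perceptron potential (Cesa-Bianchi et al., 2005). Asgari (2026) uses a quadratic leader on the lifted domain with full gradients. Our analysis adds the norm potential behind (3), the covering rule, and their combination with indefinite Hessian estimates.

## B Proofs

### B.1 Useful Lemmas

**Lemma B.1 (Leader Bound).** Under (E1), every state of Alg. 1 satisfies $W\le2B$ and
$$\langle\theta,\bar y\rangle\le\sqrt{2B}\,\|\bar y\|_A\le\tfrac12\sqrt\lambda\,\|\bar y\|_A\qquad\text{for all }y\in\mathcal X.$$
This also holds in a real round just before the damping by $\omega$.

*Proof.* The counter grows only when $W\le B$, and then by at most $B$. Hence $W\le 2B$.

Let $\Phi(\theta,A)=\max_{v\in\mathcal C}\{2\langle\theta,v\rangle-\|v\|_A^2\}$. Optimality of $w$ gives $\Phi=\|w\|_A^2$ and
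$$\langle\theta,v\rangle\le\langle Aw,v\rangle\le\sqrt\Phi\,\|v\|_A\qquad(v\in\mathcal C).$$
It therefore suffices to show $\Phi\le W$. This holds initially and after each restart.

Suppose that $A'\succ0$, $A'w=Aw$ and $\langle h,w\rangle=0$. Then
$$\Phi(\theta+h,A')\le\max_{v\in\mathbb R^n}\{2\langle A'w+h,v\rangle-\|v\|_{A'}^2\}=\Phi(\theta,A)+\|h\|_{A'^{-1}}^2.\tag{4}$$

In a real round, (E1) lets us apply (4) with $h=A^{1/2}\hat g$ and $A'=A^{1/2}(I+\hat H)A^{1/2}$. The increase is at most $2\|\hat g\|^2$. Damping does not change $\Phi$.

In a simulated round, $h=r-\langle r,\bar x\rangle\mathbf e$ is orthogonal to $w$. If $r$ is a multiple of $\mathbf e$, then $h=0$. Otherwise the selection rule implies $\|\mathbf e\|_{A^{-1}}^2\le1/\lambda$, so $\|h\|_{A^{-1}}^2\le4/\lambda$. Apply (4) with $A'=A$, and note that adding $rr^\top$ to $A$ cannot increase $\Phi$. ∎

**Lemma B.2 (Test Points).** Let $y_0=0$, and let $y_1,\dots,y_d$ be the standard basis vectors multiplied by $\frac12$. Every market vector satisfies $\langle r,\bar y_i\rangle\ge1/(2n)$. Every $S\succ0$ satisfies
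$$\log\frac{\det S}{\det A_0}\le2\sum_{i=0}^d\log\big(2n\|\bar y_i\|_S\big).$$

*Proof.* Write $r=(r',c)$. Since $\mathbb B\subseteq\mathcal X$, we have $\|r'\|\le c$. Since $\|x\|\le d$, we have $1=\langle r,\bar x\rangle\le nc$. Thus $\langle r,\bar y_i\rangle\ge c/2\ge1/(2n)$.

The matrix with columns $\bar y_i$ has determinant $\pm2^{-d}$. Hadamard's inequality gives $\det S\le4^d\prod_i\|\bar y_i\|_S^2$, and $\det A_0=n^{-2n}$. ∎

**Lemma B.3.** If $a\ge1$, $X\ge0$ and $X\le a\big(1+\log(2n(3T+X))\big)$, then $X\le1+2a\log(12anT)$.

*Proof.* Use $3T+X\le3T(1+X)$ and $\log(1+X)\le\log(2a)-1+\frac{1+X}{2a}$, then rearrange. ∎

### B.2 Proofs for Sec. 3

*Proof of Prop. 3.1.* The moments of the sphere give
$$\mathbb E[Zu]=\frac gd,\qquad \mathbb EZ^2=\frac{s^2}d,\qquad \mathbb E[Z^2uu^\top]=\frac{s^2P+2gg^\top}{d(d+2)},\qquad \mathbb EZ^4=\frac{3s^4}{d(d+2)}.$$
Both estimates are therefore unbiased.

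Let $m=1$. Then $\mathbb E\|\hat g\|^2=ds^2$ and
$$\hat H^2=\frac{d^2}4Z^4\big(d(d+2)uu^\top+P\big).$$
Its expected trace is $\frac{3d^2(d+3)}{4(d+2)}s^4\le d^2s^4$. By Hölder's inequality, $\|\mathbb E[Z^4uu^\top]\|\le15s^4/(d(d+2)(d+4))$, which gives $\|\mathbb E\hat H^2\|\le5ds^4$.

Averaging $m\le d$ independent copies divides the variances by $m$, and the remaining bounds follow. ∎

*Proof of Lem. 3.3.* Both $r$ and $\mathbf e$ are market vectors at $x$, so both have $A^{-1}$-norm at most $\lambda^{-1/2}$. This proves $\|g\|^2\le4/\lambda$. Also $\langle g,A^{1/2}\bar x\rangle=\langle r-\mathbf e,\bar x\rangle=0$.

By Cauchy–Schwarz, $\|\bar y\|_A\ge\sqrt\lambda\max\{1,1+z\}$. Finally, for $z\ge-1$,
$$z-\log(1+z)=\int_0^z\frac{v\,dv}{1+v}\ge\frac{z^2}{2\max\{1,1+z\}}.\qquad∎$$

*Proof of Lem. 3.5.* The function $F(a\bar y)=ae^{-f(y)}$ is concave, nonnegative and $1$-homogeneous on $\mathcal C$. A covered point is interior, so $F(\bar x)>0$. Define
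$$G(v)=F(\bar x+A^{-1/2}v)/F(\bar x),\qquad\|v\|\le\sqrt\lambda .$$

*Local bounds.* Concavity and nonnegativity give $G(v)\ge1-\|v\|/\sqrt\lambda$ and $G(v)+G(-v)\le2$. Hence $|G(v)-1|\le\|v\|/\sqrt\lambda$.

A supergradient $\xi$ at a point of the unit ball satisfies $0\le2-(\sqrt\lambda-1)\|\xi\|$. So $G$ is $1$-Lipschitz on that ball.

Write $w_j=\bar x+A^{-1/2}v_j$, where $\|v_j\|\le2\tau$. We also have $|a_j-1|\le\|v_j\|/\sqrt\lambda$. Therefore
$$|f(x_j)-f(x)|=|\log(G(v_j)/a_j)|\le\tau.$$

*The market vector.* Almost surely $F$ is differentiable at $w_0$. Put $\rho=\nabla F(w_0)/F(\bar x)$. Concavity and homogeneity give $F(w)/F(\bar x)\le\langle\rho,w\rangle$ on $\mathcal C$, with equality at $w_0$. Thus $\rho\in\mathcal C^*$, and
$$1\le c:=\langle\rho,\bar x\rangle=G(v_0)-\langle\nabla G(v_0),v_0\rangle\le1+2\tau.$$
Set $r=\rho/c$. Then $f(x)-f(y)=\log(F(\bar y)/F(\bar x))\le\log\langle r,\bar y\rangle+2\tau$, which proves the first claim.

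*The measurement error.* Let $D_j=(G(v_j)-G(v_0))/\tau^2$. Before clipping,
$$\tilde Z_j-Z_j=D_j/G(v_0)-\partial_{u_j}G(v_0)/c.$$
Clipping cannot increase the error, by Lem. 3.3. Hence $|\tilde Z_j-Z_j|\le3\tau+|D_j-\partial_{u_j}G(v_0)|$.

By concavity, almost surely
$$0\le\partial_{u_j}G(v_0)-D_j\le\partial_{u_j}G(v_0)-\partial_{u_j}G(v_j).$$
Given $u_j$, the laws of $v_0$ and $v_j$ are within total variation distance $1-(1-\tau)^n\le n\tau$. The right side thus has expectation at most $2n\tau$. Finally, $2n+3\le7d$. ∎

### B.3 Proof of Thm. 4.2

For $0<\epsilon<1$, the point $y'=(1-\epsilon)y$ satisfies $\langle r,\bar y'\rangle\ge(1-\epsilon)\langle r,\bar y\rangle+\epsilon/(2n)$ for every market vector. It suffices to treat such points and let $\epsilon\to0$. We may therefore assume that $\log\langle r_t,\bar y\rangle$ is bounded below.

Stop the algorithm after $k$ steps of any kind, or at its end if that comes first. Let $M_k$ count the simulated rounds so far. By (E1), the quantities $\theta$, $A$ and $A^{-1}$ are bounded by constants depending on $k$, so all expectations below are finite.

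**Step 1: only simulated rounds cost regret.** Put
$$N=\|\bar y\|_A,\qquad U=\langle\theta,\bar y\rangle-\sqrt\lambda N.$$
Lem. B.1 gives $U\le-\frac12\sqrt\lambda N$. Initially $U\ge-\sqrt\lambda$. We repeatedly use $\sqrt{N^2+h}\le N+h/(2N)$, valid for $h\ge-N^2$.

A restart replaces $U$ by $-\frac12\sqrt\lambda N$, so it does not decrease $U$.

In a simulated round, $0\le\langle r,\bar y\rangle\le N/\sqrt\lambda$. So $U$ changes by at least
$$\langle r,\bar y\rangle-\langle r,\bar x\rangle-\sqrt\lambda\frac{\langle r,\bar y\rangle^2}{2N}\ge-1.\tag{5}$$

In a real round, let $U',N'$ be the values just before damping. By (E2) and (3),
$$\mathbb E'U'-U\ge z-\Delta N-\sqrt\lambda\,\frac{z^2+\Delta N^2}{2N}\ge\log\langle r,\bar y\rangle-\Delta\sqrt\lambda N .$$
Since $N'\ge N/\sqrt2$, damping then adds
$$-\frac{U'}{2T}\ge\frac{\sqrt\lambda N'}{4T}\ge\frac{\sqrt\lambda N}{6T}.$$
The value $N$ is known before the round, so this cancels the error term in expectation.

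Summing over steps, with $A$ now the stopped matrix, gives
$$\mathbb E\sum_{\text{real rounds}}\log\langle r_t,\bar y\rangle+\tfrac12\sqrt\lambda\,\mathbb E\|\bar y\|_A\le\sqrt\lambda+\mathbb EM_k.\tag{6}$$

**Step 2: the volume is bounded.** Apply (6) to the points of Lem. B.2, for which the sum is at least $-T\log(2n)$. Since $\lambda\ge1024n$, we get $\mathbb E\|\bar y_i\|_A\le3T+\mathbb EM_k$. Lem. B.2 and Jensen's inequality give
$$\mathbb E\log\frac{\det A}{\det A_0}\le2n\log\big(2n(3T+\mathbb EM_k)\big).\tag{7}$$

**Step 3: simulated rounds increase the volume.** Put $V=\log\det A-W/(8\nu)$.

A restart changes $V$ by at least $B/(8\nu)-n\log4>0$.

A simulated round changes $V$ by $\log(1+1/\lambda)-1/(2\nu\lambda)\ge1/(2\lambda)$.

For a real round, use $\log(1+v)\ge v-v^2$ for $v\ge-\frac12$. By (E1)–(E3) and $d\nu s^2\le4d\nu/\lambda\le\frac12$,
$$\mathbb E'\log\det(I+\hat H)\ge s^2-d\nu s^4-(n+1)\Delta\ge\tfrac12s^2-(n+1)\Delta.$$
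The counter subtracts at most $s^2/4+\Delta$ in expectation, and damping adds $2n\log\omega$. Since $\omega^T\ge\frac12$, all real rounds together change $\mathbb EV$ by at least $-(n+2)/6-2n\log2\ge-2n$.

Combining these bounds with (7) and $W\ge0$ yields
$$\mathbb EM_k\le4\lambda n\Big(1+\log\big(2n(3T+\mathbb EM_k)\big)\Big).$$
By Lem. B.3, $\mathbb EM_k\le1+8\lambda n\log(48\lambda n^2T)$ for every $k$.

Thus $M$ satisfies the same bound and is finite almost surely. Two restarts are never consecutive, so all $T$ real rounds are played. Let $k\to\infty$ in (6) and apply Fatou's lemma. ∎

### B.4 Proof of Thm. 4.3

Clipping gives $\|\hat g\|^2\le4d^2/\lambda$ and $-(2d/\lambda)I\preceq\hat H\preceq(4d^2/\lambda)I$. Hence (E1) holds.

Let $(\hat g^\circ,\hat H^\circ)$ be the estimates formed from the exact values $Z_j$. Put $\eta=\frac1m\sum_j|\tilde Z_j-Z_j|$. Since $|Z_j|,|\tilde Z_j|\le1$,
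$$\|\hat g-\hat g^\circ\|\le d\eta,\qquad\|\hat H-\hat H^\circ\|_F\le2d^2\eta.\tag{8}$$
Both vectors have norm at most $d$, and both matrices have Frobenius norm at most $d^2$.

Prop. 3.1 therefore gives (E2) and (E3) with $\Delta=4d^4\,\mathbb E'\eta$. By Lem. 3.5, its conditional expectation is at most $28d^5\tau\le1/(6T)$.

Lem. 3.5 also gives
$$\mathrm{Reg}_T(y)\le\sum_t\log\langle r_t,\bar y\rangle+3\tau T.\tag{9}$$
Apply Thm. 4.2 with $\lambda=1024dn/m$. ∎

### B.5 Proof of Thm. 4.4

Here $B=128dn$. Set
$$J=\lceil C_1\log(dT/\delta)\rceil,\qquad \ell=\log\frac{2(n+3)J}\delta,\qquad\lambda=C_0d^2\ell,\qquad\tau=\frac\delta{5000d^5T}.$$
The absolute constant $C_0$ is large enough for the inequalities below. Then $C_1$ is chosen so that $J>\log(72\lambda n^2T)$. Note that $\ell=O(\ell_0)$, and that (E1) holds as in Appx. B.4.

Let $\eta_t=|\tilde Z_t-Z_t|$. By Lem. 3.5 and Markov's inequality, with probability at least $1-\delta/2$,
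$$6d^2\sum_t\eta_t\le0.02.\tag{10}$$

An *epoch* is a maximal sequence of steps without a restart. It is *complete* once $W>B$. In Steps 1 and 2 we condition on the start of one epoch, and sums run over its real rounds up to the current step. We use Ville's inequality: a nonnegative supermartingale started at $c$ ever exceeds $e^\ell$ with probability at most $ce^{-\ell}$.

**Step 1: the counter.** The variable $\xi=2\ell d^2Z^2$ lies in $[0,1]$ and has $\mathbb E'\xi=2\ell ds^2$. Hence $\mathbb E'e^\xi\le e^{2\mathbb E'\xi}$ and $\mathbb E'e^{-\xi}\le e^{-\mathbb E'\xi/2}$.

By Ville's inequality, outside an event of probability $2e^{-\ell}$, we have throughout the epoch
$$d\sum s_t^2-1\le\sum2d^2Z_t^2\le4d\sum s_t^2+1.$$
Under (10), the middle sum is within $1$ of the real rounds' contribution to $W$. Since $W\le2B$,
$$\sum s_t^2\le257n.\tag{11}$$

Assign $s^2=1/\lambda$ to each simulated round, so that it adds $4s^2$ to $W$. In a complete epoch, the sum of $s^2$ over rounds of both kinds is then at least $(B-2)/(4d)\ge31n$.

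**Step 2: spectral accuracy.** Define a noiseless pair $(\Theta,S)$ that equals $(\theta,A)$ at the start of the epoch. It receives the same additions in simulated rounds. In a real round, with $b=r-\mathbf e$, it becomes $(\omega(\Theta+b),\,\omega^2(S+bb^\top))$. Let
$$Y=\begin{pmatrix}S^{-1/2}(A-S)S^{-1/2}&h\\h^\top&0\end{pmatrix},\qquad h=\lambda^{-1/2}S^{-1/2}(\theta-\Theta).$$
We show that $\|Y\|\le1/16$ throughout the epoch. Stop at the first violation.

Damping leaves $Y$ unchanged. Each round maps $Y$ to $\Gamma(Y+D)\Gamma^\top$, where $\Gamma=\operatorname{diag}(S'^{-1/2}S^{1/2},1)$ and $S'\succeq S$ is the updated matrix before damping. Thus $\|\Gamma\|\le1$.

In a simulated round $D=0$. In a real round,
$$D=\Lambda\begin{pmatrix}\hat H-gg^\top&(\hat g-g)/\sqrt\lambda\\(\hat g-g)^\top/\sqrt\lambda&0\end{pmatrix}\Lambda^\top,\qquad\Lambda=\operatorname{diag}(S^{-1/2}A^{1/2},1).$$
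Before stopping, $\|\Lambda\|^2\le2$. Define $D^\circ$ in the same way from $(\hat g^\circ,\hat H^\circ)$. By (8), $\|D-D^\circ\|\le6d^2\eta_t$. By Prop. 3.1 and $s^2\le4/\lambda$,
$$\mathbb E'D^\circ=0,\qquad\|D^\circ\|\le\frac{24d^2}\lambda,\qquad\|\mathbb E'(D^\circ)^2\|\le4\Big(10ds^4+\frac{2ds^2}\lambda\Big)\le\frac{168ds^2}\lambda .$$

Following the method of Ahlswede & Winter (2002), let $\Psi(Y)=\operatorname{tr}\cosh(aY)$ with $a=100\ell$, so that $a\|D^\circ\|\le1$. This function has three properties.

- $\Psi(\Gamma Y\Gamma^\top)\le\Psi(Y)$, because a contraction does not increase singular values.
- $\Psi(Y+D)\le e^{a\|D-D^\circ\|}\Psi(Y+D^\circ)$, by Weyl's inequality.
- $\mathbb E'\Psi(Y+D^\circ)\le\exp(a^2\|\mathbb E'(D^\circ)^2\|)\Psi(Y)$. This follows from the Golden–Thompson inequality $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$ and from $e^v\le1+v+v^2$ on $[-1,1]$.

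Hence the stopped process
$$\Psi(Y)\exp\Big(-\sum\big(168a^2ds_t^2/\lambda+6ad^2\eta_t\big)\Big)$$
is a supermartingale started at $n+1$. Outside an event of probability $(n+1)e^{-\ell}$, it never exceeds $e^\ell$. Together with (10) and (11), this gives
$$\|Y\|\le\frac{\ell+\log2}a+\frac{168ad\cdot257n}\lambda+0.02<\frac1{16}$$
for large $C_0$. So no violation occurs.

A union bound shows that, with probability at least $1-\delta$, the conclusions of Steps 1 and 2 hold in each of the first $J$ epochs. The rest of the proof is deterministic on this event.

**Step 3: pathwise regret.** During these epochs,
$$\tfrac{15}{16}S\preceq A\preceq\tfrac{17}{16}S,\qquad\|\theta-\Theta\|_{S^{-1}}\le\sqrt\lambda/16.$$
For large $C_0$, Lem. B.1 then gives $\langle\Theta,\bar y\rangle\le\frac18\sqrt\lambda\|\bar y\|_S$ for all $y\in\mathcal X$. Consequently
$$U^*:=\langle\Theta,\bar y\rangle-\tfrac12\sqrt\lambda\|\bar y\|_S\le-\tfrac38\sqrt\lambda\|\bar y\|_S .$$

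Damping increases this negative quantity. A restart replaces it by $-\frac14\sqrt\lambda\|\bar y\|_A$, which is no smaller. Since $\|\bar y\|_A\le2\|\bar y\|_S$, inequality (3) shows that a real round adds at least $\log\langle r_t,\bar y\rangle$. Likewise, (5) shows that a simulated round adds at least $-1$.

At any time in these epochs, with $M$ the number of simulated rounds so far,
$$\sum_t\log\langle r_t,\bar y\rangle+\tfrac38\sqrt\lambda\|\bar y\|_S\le\tfrac12\sqrt\lambda+M\qquad\text{for all }y\in\mathcal X.\tag{12}$$
In particular, the points of Lem. B.2 satisfy $\|\bar y_i\|_S\le3T+M$.

Let $\Sigma$ be the sum of $s^2$ over all rounds so far. Then $M\le\lambda\Sigma$, and at most $\Sigma/(31n)$ epochs are complete.

Each round adds at least $\log(1+\frac{15}{16}s^2)\ge s^2/2$ to $\log\det S$ before damping. Each restart subtracts at most $n\log(64/15)\le2n$. Damping subtracts at most $2n$ in total. By Lem. B.2,
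$$\tfrac13\Sigma-2n\le\log\frac{\det S}{\det A_0}\le2n\log\big(2n(3T+\lambda\Sigma)\big).$$

Lem. B.3, with $X=\lambda\Sigma$ and $a=6\lambda n$, gives $\Sigma\le13n\log(72\lambda n^2T)$. Hence the $J$-th epoch is never complete, and the run ends within the first $J$ epochs with $M\le13\lambda n\log(72\lambda n^2T)$. Combine (12) and (9). ∎

### B.6 Proof of Thm. 5.1

Use the probe with $m=1$, and set
$$L=\log(12d^2T),\qquad\nu=2dL,\qquad\lambda=8B,\qquad\tau=1/(700Ld^5T).$$
Independently draw $\kappa$ with density $1/(2L|\kappa|)$ on $e^{-L}\le|\kappa|\le1$. Let $\chi$ indicate that $\kappa$ lies strictly between $0$ and $\tilde Z$.

The value $\tilde Z$ is a known continuous nondecreasing function of $f(x_0)-f(x_1)$. So one threshold comparison determines $\chi$ almost surely.

In (2), take $p=2L\kappa\chi$ and $q=4L\kappa^2\chi$. Integration over $\kappa$ gives
$$|\mathbb E_\kappa p-\tilde Z|\le e^{-L},\qquad|\mathbb E_\kappa q-\tilde Z^2|\le e^{-L},\qquad\mathbb E_\kappa p^2\le L\tilde Z^2,\qquad\mathbb E_\kappa q^2\le2L\tilde Z^4 .$$

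Surely $|p|\le4L/\sqrt\lambda$ and $0\le q\le16L/\lambda$. Thus $\|\hat g\|^2\le4\nu^2/\lambda\le B/2$ and $\|\hat H\|\le4\nu n/\lambda\le\frac12$, which proves (E1).

Comparison with the case $m=1$ of Prop. 3.1 proves (E2) and (E3) with
$$\Delta=8Ld^4\,\mathbb E'|\tilde Z-Z|+d^2e^{-L}.$$
By Lem. 3.5, its conditional expectation is at most $56Ld^5\tau+1/(12T)\le1/(6T)$. Apply Thm. 4.2 with $\lambda=1024dnL$, and then (9). ∎

### B.7 Proof of Thm. 5.2

**The market.** Identify $\mathbf 1^\perp\subset\mathbb R^n$ with $\mathbb R^d$. Write a portfolio as $\mathbf 1/n+v$ with $v\in\mathbf 1^\perp$. Every portfolio has $\|v\|\le1$, and every $v$ with $\|v\|\le1/n$ gives a portfolio.

Let $\pi_a$ be the $C^1$ density proportional to $(1-\|\xi\|^2/a^2)_+^2$. Under it, $\|\xi\|^2/a^2$ has the $\mathrm{Beta}(d/2,3)$ law. Hence its covariance is $a^2I/(d+6)$, and
$$\mathcal I(a):=\mathbb E\|\nabla\log\pi_a(\xi)\|^2=2d(d+4)/a^2.$$

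Put $\sigma^2=1/(64(d+6))$ and $a_0=\sigma^2/(2n)$. Draw $\vartheta\sim\pi_{a_0}$ and independent $\xi_t\sim\pi_{1/8}$. Set $\rho_t=\vartheta+\xi_t$ and $p_t=\mathbf 1+\rho_t$. Then $\|\rho_t\|\le\frac14$, and the return of $v$ is $1+\langle\rho_t,v\rangle$.

**From regret to estimation.** Let $G_\vartheta(v)=\mathbb E_\xi\log(1+\langle\rho,v\rangle)$ on the unit ball. Direct differentiation gives
$$\tfrac12\sigma^2I\preceq-\nabla^2G_\vartheta\preceq4\sigma^2I,\qquad\nabla G_\vartheta(0)=\vartheta.$$
Its maximizer $v^*(\vartheta)$ therefore has norm at most $2\|\vartheta\|/\sigma^2\le1/n$. It is both a stationary point and a portfolio.

For every $h$ and every $v$ in the unit ball,
$$h^\top\partial_\vartheta\nabla G_\vartheta(v)\,h=\mathbb E\Big[\frac{\|h\|^2}{1+\langle\rho,v\rangle}-\frac{\langle h,\rho\rangle\langle v,h\rangle}{(1+\langle\rho,v\rangle)^2}\Big]\ge\Big(\frac45-\frac49\Big)\|h\|^2\ge\frac{\|h\|^2}3.$$
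Comparing the stationarity equations at two parameters gives $\|\vartheta-\vartheta'\|\le12\sigma^2\|v^*(\vartheta)-v^*(\vartheta')\|$.

For a query $v$, let $\hat\vartheta$ minimize $\|v^*(\cdot)-v\|$ over the ball of radius $a_0$. Then $\|\hat\vartheta-\vartheta\|\le24\sigma^2\|v-v^*(\vartheta)\|$. By strong concavity,
$$G_\vartheta(v^*(\vartheta))-G_\vartheta(v)\ge\frac{\|\hat\vartheta-\vartheta\|^2}{2304\sigma^2}.\tag{13}$$

**The information bound.** Fix the learner's random seed and put $k=\min\{m+1,d\}\le2m$. In each round, reveal the projection of $\rho_t$ onto a $k$-dimensional subspace that contains the queries. This determines all observed returns.

Given the past, this observation has a shifted marginal of $\pi_{1/8}$ as its density. Its score in $\vartheta$ is a conditional expectation of the projected full score. By rotation invariance, the score has mean zero and second moment at most $(k/d)\mathcal I(1/8)$.

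We now use the van Trees argument (Gill & Levit, 1995). Let $\mathcal S$ be the score in $\vartheta$ of the joint density of $\vartheta$ and the first $t-1$ observations. It is the sum of the prior score and martingale differences, so
$$\mathbb E\|\mathcal S\|^2\le\mathcal I(a_0)+(t-1)\frac kd\,\mathcal I(1/8)\le C\big(d^6+(t-1)md\big).$$
The joint density is $C^1$ and compactly supported in $\vartheta$. Integration by parts therefore gives $\mathbb E\langle\hat\vartheta-\vartheta,\mathcal S\rangle=d$. By Cauchy–Schwarz, $\mathbb E\|\hat\vartheta-\vartheta\|^2\ge d^2/\mathbb E\|\mathcal S\|^2$.

Each query in round $t$ depends only on the first $t-1$ observations. By (13), its expected regret against $v^*(\vartheta)$ is at least $cd^2/(d^5+(t-1)m)$. Summing over $t$ gives at least $(cd^2/m)\log(1+mT/d^5)$. Some realization of $(\vartheta,\xi_1,\dots,\xi_T)$ attains at least this average, which proves the theorem. ∎
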